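# The Exact Cost of Long, Cluster-Wide Causal Excursions under Bounded Relative Risks

Claude

*Autonomous unpublished manuscript*

**Summary.** An adaptive intervention is meant to be used by a whole community for weeks. Causal excursion effects estimated from micro-randomized trials usually concern one or two people over a few decision times, because weighting an excursion of $n$ treatment decisions takes about $2^n$ clusters. We determine the true cost when each treatment changes the next state of the cluster by a relative risk of at most $e^{\varepsilon}$. The state may be hidden, its memory may never fade, and within-cluster interference and between-cluster heterogeneity are otherwise arbitrary. We prove a sharp threshold at $\exp(n\Gamma)$ clusters, where $\Gamma$ is an explicit integral. It behaves like $(\varepsilon^2/4)\log(1/\varepsilon)$ for weak treatments and tends to $\log 2$ for strong ones. Above the threshold, one trial randomized by fair coins can evaluate any adaptive policy and find a nearly best one in a large class. Below it, no design can do either, even one that adapts to all accumulating data. We also give weights that are minimax up to a factor of five at every sample size, and show when direct and pairwise indirect effects suffice.

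## 1. Introduction

A just-in-time adaptive intervention is a policy that decides, many times for each person, whether to send a prompt (Nahum-Shani et al., 2018). Micro-randomized trials (MRTs) supply evidence for such policies by randomizing every decision (Klasnja et al., 2015). Their standard estimands, causal excursion effects, describe a brief departure from the trial protocol (Boruvka et al., 2018; Qian et al., 2021). Deployment is a much larger departure. It changes every decision for every person, and people may influence one another. This paper asks how large a departure an MRT can evaluate.

### 1.1 Motivating Example

Shi, Wu and Dempsey (2022), hereafter SWD, define direct and pairwise indirect excursion effects for binary outcomes in clustered MRTs, on the relative risk scale. Three of their remarks mark the limits of this approach. Lags must be short, since the variance of the weights grows exponentially. Treating a whole cluster is discussed as a question for a cluster-randomized trial. Effects involving more than two people are expected to have little power.

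In the Intern Health Study, SWD estimate the log relative risk of a prompt on survey completion to be about $-0.055$. Inverse probability weights take no advantage of such weakness: they are equally variable whether a prompt determines behavior or barely affects it. Yet weak prompts cannot be ignored, since many of them can together change a cluster's outcome completely. We show that the size of the relative risk governs all three limits.

### 1.2 Main Contribution

Let $M$ be the number of clusters and $n$ the number of decisions that an excursion controls. Let $\varepsilon$ bound the log relative risks, and put $\rho=\tanh(\varepsilon/2)$. Define

$$
\Gamma(\rho)=\int_0^{x_0}\operatorname{arccosh}\left\{\frac{\rho^2-2x+(1+\rho^4)x^2}{2\rho^2x(1-x)}\right\}dx,
\qquad x_0=\frac{1-\sqrt{1-\rho^2}}{1+\rho^2}.
\tag{1}
$$

Our main result, Theorem 2, is that the minimax error falls from that of a constant guess to zero as $n^{-1}\log M$ crosses $\Gamma(\rho)$. Theorem 3 gives the same threshold for learning a policy. Both lower bounds cover all adaptive designs, so fair-coin micro-randomization has the optimal exponent. Theorem 1 characterizes the risk in finite samples. Theorem 4 identifies the order of indirect effects worth estimating, and Corollary 1 shows that polynomially many clusters suffice exactly when $n\varepsilon^2$ is bounded.

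Section 2 reviews earlier work. Section 3 states the model, and Section 4 the results. Section 5 gives a planning calculation and Section 6 a discussion. Proofs are in Section 7.

## 2. Preliminaries

### 2.1 Clustered Micro-Randomized Trials

Consider a cluster of $G$ people during a window of $\Delta$ decision times. List its $n=G\Delta$ treatments as $A_1,\dots,A_n\in\{0,1\}$, ordered by time and then by person. An overbar denotes a history.

Let $X_0$ be the full state of the cluster before the window, including its random effects and its past. Let $X_i$ be the state after decision $i$. States lie in standard Borel spaces and need not be observed. The investigator records a vector $O_i$, which is a function of $\bar X_i$, and a final outcome $Y\in[0,1]$, which is a function of $\bar X_n$. For example, $Y$ may be one person's binary outcome or the cluster average of such outcomes.

A *design* is a known rule for assigning treatments in the $M$ clusters. It may use everything recorded so far in every cluster, including the outcomes of clusters that have finished. The *fair-coin trial* assigns all treatments independently with probability $1/2$. We write $\mathbb P_M$ for the average over clusters.

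### 2.2 Existing Estimands and Inferential Methods

Qian et al. (2021) and SWD handle future treatments with a product of inverse probability weights. With fair coins and $n$ deterministic decisions, this product has second moment $2^n$. The same cost appears when random trajectories are reused to evaluate many policies (Kearns, Mansour and Ng, 1999). It can be avoided with an observed Markov state (Liu et al., 2018) or a hidden state that mixes (Hu and Wager, 2023). Persistent hidden cluster effects violate both conditions. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for particular history-dependent designs.

The closest work exploits small effects through Taylor expansion. Farias et al. (2022, 2023) assume that treatment moves each transition by at most $\delta$ in total variation. Their order-$K$ remainder bound scales as $(n\delta)^{K+1}$, so it improves with $K$ when $n<1/\delta$. Peng, Ye and Zheng (2025) develop a network version. Cortez-Rodriguez, Eichhorn and Yu (2023) and Loomba and Eckles (2026) use truncated product weights, and the latter relate the bias to omitted spectral mass. The weights in our Section 4.4 are of this known type. To our knowledge, neither the order nor the value of the optimal exponent under a relative risk bound was known.

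We borrow three ideas. The reduction in Lemma 1(a) comes from differential privacy (Kairouz, Oh and Viswanath, 2015), where the scale $\varepsilon\sqrt n$ is also familiar (Dwork, Rothblum and Vadhan, 2010). The duality in Theorem 1 follows Donoho (1994) and Polyanskiy, Suresh and Wu (2017). Studying singular values through a commuting tridiagonal matrix is the method of Slepian (1978). Our main technical work is to find such a matrix for this problem and to derive (1) from it.

## 3. Cluster-Level Excursion Effects

### 3.1 Excursions to a Policy

A *policy* $\pi$ chooses $A_i$ from $\bar O_{i-1}$, its own earlier choices and an independent random seed $V$. Substituting the earlier choices recursively, we can write its recommendation as $d_i=d_i(V,\bar O_{i-1})$. A *schedule* is a fixed policy $a\in\{0,1\}^n$. Define

$$
\theta(\pi)=\mathbb E_\pi Y,\qquad \beta(\pi,\pi')=\log\frac{\theta(\pi)}{\theta(\pi')}.
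$$

The schedules $(1,\dots,1)$ and $(0,\dots,0)$ compare treating everyone throughout the window with treating no one. Lagged effects of the kind in SWD arise when the excursion controls only one or two people. Then $n=\Delta$ or $n=2\Delta$, and the other treatments are part of the state.

### 3.2 Bounded Relative Risks

**Assumption 1.** Clusters have independent, identically distributed initial states and share the same kernels $Q_i$. Under any design or policy, the law of a cluster's $X_i$ given everything that has already happened is $Q_i(\cdot\mid\bar X_{i-1},A_i)$.

This expresses consistency, sequential randomization and the absence of interference between clusters. It does not restrict the dynamics within a cluster, since $X_i$ could store $A_i$. The restriction is the following.

**Assumption 2.** For all $i$, histories $\bar x$ and measurable sets $E$,

$$
e^{-\varepsilon}Q_i(E\mid\bar x,0)\le Q_i(E\mid\bar x,1)\le e^{\varepsilon}Q_i(E\mid\bar x,0).
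$$

A *system* is a choice of initial law, kernels, records and outcome that satisfies both assumptions.

**Remark 1.** Proximal outcomes are usually chosen as mediators of later effects (Nahum-Shani et al., 2018). Suppose $A_i$ affects the future only through a binary proximal response $R_i$. Then Assumption 2 holds if the relative risks of $R_i=1$ and of $R_i=0$, given the full past, lie in $[e^{-\varepsilon},e^{\varepsilon}]$. Responses may affect all later behavior in the cluster in any way. They may also be confounded with it by hidden variables.

### 3.3 Identification

For functions on $\{-1,1\}^n$, inner products and norms refer to the uniform distribution. Let $N_1,\dots,N_n$ be independent signs with mean $\rho$, and put

$$
T_\rho g(z)=\mathbb E\,g(z_1N_1,\dots,z_nN_n),\qquad L(z)=\prod_{i=1}^n(1+\rho z_i).
$$

The operator $T_\rho$ is self-adjoint, and $T_\rho g(\mathbf 1)=\langle g,L\rangle$. It multiplies each product of $k$ distinct coordinates by $\rho^k$. We write $e_k$ for the sum of all such products.

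Given trial data and a policy, draw a seed for each cluster and compute $d_i$ from that cluster's records. Put $B_i=1$ if $A_i=d_i$, and $B_i=-1$ otherwise. For a schedule $a$, write this vector as $B^a$.

**Lemma 1.** *(a) For every system and policy there is a function $g$ with $|g|\le1$ such that, in the fair-coin trial, $B$ is uniform and*

$$
\mathbb E(2Y-1\mid B)=T_\rho g(B),\qquad 2\theta(\pi)-1=\langle g,L\rangle .
$$

*(b) For every schedule $a$ and every $g$ with $|g|\le1$, there is a system $P_{a,g}$ of the kind in Remark 1, with binary $Y$, that has the following property. Under any design, its recorded responses are independent fair coins, and the mean of $2Y-1$ given all earlier data is $T_\rho g(B^a)$.*

The proof is in Section 7.1.

## 4. Estimation

### 4.1 Minimax Weights

An MRT is run before the policy of interest is chosen. We therefore study

$$
\mathcal R=\mathcal R(n,\varepsilon,M)=\inf_{\text{design}}\ \sup_\pi\ \inf_{\hat\theta}\ \sup_{\text{system}}\ \mathbb E|\hat\theta-\theta(\pi)|.
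$$

Let $\mathcal R_{1/2}$ be the same quantity with the design fixed to be the fair-coin trial. The constant guess $1/2$ shows that $\mathcal R\le\mathcal R_{1/2}\le1/2$.

For a weight function $w$, consider

$$
\hat\theta_w(\pi)=\tfrac12+\mathbb P_M\{w(B)(Y-\tfrac12)\}.
$$

Lemma 1(a) gives, in the fair-coin trial,

$$
|\operatorname{bias}\hat\theta_w|\le\tfrac12\|T_\rho w-L\|_1,\qquad
\operatorname{var}\hat\theta_w\le\frac{\|w\|_2^2}{4M}.
\tag{2}
$$

Inverse probability weighting is the exact solution of $T_\rho w=L$. We instead balance the two terms, and define

$$
\omega=\min_w\big\{\|T_\rho w-L\|_1+M^{-1/2}\|w\|_2\big\}.
\tag{3}
$$

**Theorem 1.** *For all $n$, $M$ and $\varepsilon>0$,*

$$
\omega/10\le\mathcal R\le\mathcal R_{1/2}\le\omega/2 .
$$

*The upper bound is achieved by $\hat\theta_w$ with $w$ a minimizer of (3).*

By convexity, the minimizer can be taken to be symmetric. The weight then depends only on how many of the $n$ treatments agree with the policy. Thus (3) is a convex program in $n+1$ variables, and one solution serves all policies. Any upper bound on $\varepsilon$ may be used. Chebyshev's inequality and (2) give confidence intervals valid in finite samples.

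**Remark 2.** Windows can be pooled. Suppose each cluster supplies $k$ disjoint windows, and the target is the average of their values. Lemma 1(a) holds conditionally on the start of each window. The error is therefore the sum of a bias, a martingale average, and a centered average of $M$ independent variables in $[0,1]$. Its root mean square is at most

$$
\tfrac12\|T_\rho w-L\|_1+\frac{\|w\|_2}{2\sqrt{Mk}}+\frac1{2\sqrt M}.
$$

### 4.2 The Exact Exponent

**Theorem 2.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $M=M_n$.*

*(a) If $\liminf n^{-1}\log M>\Gamma(\rho)$, then $\mathcal R_{1/2}\to0$. In particular, $\beta(\pi,\pi')$ is uniformly consistently estimable when both values are bounded away from zero.*

*(b) If $\limsup n^{-1}\log M<\Gamma(\rho)$, then $\mathcal R\to1/2$. Moreover, for every sequence of designs there are schedules $a$ and pairs of systems whose data laws have total variation distance tending to zero, while $\beta(a,1-a)$ tends to $\log(3/2)$ in one and $\log(1/2)$ in the other. In the fair-coin trial, $a$ may be the schedule that treats everyone.*

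*(c) $\Gamma(\rho)=\tfrac12\rho^2\{\log(2/\rho^2)+o(1)\}$ as $\rho\to0$, and $\Gamma(\rho)\to\log2$ as $\rho\to1$.*

Thus $M$ clusters support excursions of about $\log M/\Gamma(\rho)$ decisions, compared with $\log M/\log2$ for inverse probability weighting. The theorem rests on the following lemma, proved in Section 7.3.

**Lemma 2.** *Fix $\rho\in(0,1)$. There are symmetric functions $w_n$ and $g_n$ such that*

*(a) $\|T_\rho w_n-L\|_1\to0$ and $\|w_n\|_2^2\le e^{n\Gamma(\rho)+o(n)}$;*

*(b) $|g_n|\le1$, $T_\rho g_n(\mathbf 1)\to1$, $T_\rho g_n(-\mathbf 1)\to0$ and $\|T_\rho g_n\|_2^2\le e^{-n\Gamma(\rho)+o(n)}$.*

The relative risk scale matters. Assumption 2 implies that all risk differences are at most $\rho$, but a bound on risk differences alone gives much less.

**Proposition 1.** *Replace Assumption 2 by $|Q_i(E\mid\bar x,1)-Q_i(E\mid\bar x,0)|\le\delta$, for a fixed $\delta\in(0,1/2)$. Then the minimax risk tends to $1/2$ whenever*

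$$
\limsup n^{-1}\log M<-\delta\log\delta-(1-\delta)\log(1-\delta).
$$

Up to logarithms, the exponent is quadratic in a small log relative risk and at least linear in a small risk difference.

### 4.3 Policy Learning

Let $\Pi_n$ be a finite class of policies that contains all schedules and satisfies $\log\log|\Pi_n|=o(n)$. The regret of a selected policy $\hat\pi$ is $\max_{\pi\in\Pi_n}\theta(\pi)-\theta(\hat\pi)$.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) If $\liminf n^{-1}\log M>\Gamma(\rho)$, a policy can be selected from the fair-coin trial with worst-case expected regret tending to zero.*

*(b) If $\limsup n^{-1}\log M<\Gamma(\rho)$, every design and selection rule has worst-case expected regret at least $1/2-o(1)$.*

Designs include online reinforcement learning algorithms. None of them improves on the worst-case exponent of fair coins.

### 4.4 Connection to the Direct and Pairwise Analysis

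We now give explicit weights that also allow unequal randomization. Suppose the trial assigns treatment $a$ with probability $p_i(a\mid\bar O_{i-1})\ge p_{\min}$, whatever the earlier treatments in the window. Put $v=(1-p_{\min})/p_{\min}$ and

$$
\xi_i=\frac{1\{A_i=d_i\}}{p_i(d_i\mid\bar O_{i-1})}-1,\qquad
\hat\theta_K=\tfrac12+\mathbb P_M\Big\{(Y-\tfrac12)\sum_{k=0}^Ke_k(\xi)\Big\}.
$$

Taking $K=n$ gives the usual product weight. To interpret $K=1$, use fair coins and let $Y$ be the cluster average. The estimated difference between treating everyone and no one then has mean

$$
\sum_{i=1}^n\{\mathbb E(Y\mid A_i=1)-\mathbb E(Y\mid A_i=0)\}.
$$

This is the sum over lags of the direct effect and $G-1$ times the pairwise indirect effect. These are the contrasts of SWD, taken on the difference scale and with all other treatments averaged over.

**Theorem 4.** *(a) Let $\chi=e^\varepsilon-1$ in general, and $\chi=\rho$ in the fair-coin trial. For every system and policy,*

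$$
\mathbb E\{\hat\theta_K-\theta(\pi)\}^2\le\frac14\sum_{k>K}\binom nk\chi^{2k}+\frac1{4M}\sum_{k\le K}\binom nkv^k .
$$

*(b) Suppose $n\rho^2\le1$, $0\le K<n$ and $\rho^{-2K}\le M\le\rho^{-2K-2}$. In the fair-coin trial, $\hat\theta_K$ has mean squared error at most $n^K/M+(n\rho^2)^{K+1}$. Conversely,*

$$
\mathcal R^2\ge c_K\{n^K/M+(n\rho^2)^{K+1}\},
$$

*where $c_K>0$ depends only on $K$.*

In this regime, direct and pairwise effects give the minimax rate when $\rho^{-2}\le M\le\rho^{-4}$. Each further factor of $\rho^{-2}$ in sample size calls for one more order.

**Corollary 1.** *Let $\varepsilon=\varepsilon_n$. If $n\varepsilon_n^2$ is bounded, then for every $\delta>0$ there is an integer $C$ with $\limsup\mathcal R(n,\varepsilon_n,n^C)\le\delta$. Otherwise, $\limsup\mathcal R(n,\varepsilon_n,n^C)=1/2$ for every $C$.*

## 5. Case Study: A Planning Calculation

We analyze no data here. Consider a hypothetical fair-coin trial of about the size of the Intern Health Study, with 300 clusters of five people followed daily for 26 weeks. Suppose $\varepsilon=0.1$. The expansion in Theorem 2(c) gives $\Gamma\approx0.008$, compared with $\log2\approx0.69$.

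A one-week excursion for a whole cluster has $n=35$. Among the 7,800 cluster-weeks, the expected number that follow a given policy exactly is about $2\times10^{-7}$. Inverse probability weighting is therefore useless. For the weight $w=1+e_1$, the three terms in Remark 2 are at most $0.031$, $0.034$ and $0.029$. These bounds hold for every policy and every pattern of interference allowed by the model.

The value of $\varepsilon$ is an assumption. A marginal log relative risk such as that of SWD bounds it only from below, so in practice it should be varied in a sensitivity analysis.

## 6. Discussion

Under bounded relative risks, long lags and large clusters carry a common cost, with exponent $\Gamma(\rho)$ per decision. Fair-coin micro-randomization attains it without a network, an outcome model or a mixing condition.

Assumption 2 concerns the full state and cannot be confirmed from the records alone. It fails if the receipt of a prompt leaves a strong trace that later affects the outcome. The proof of Theorem 4(a) needs only a bound on a $\chi^2$ divergence, so that result tolerates rare large effects.

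Three questions remain open: the exact exponent of a given trial with unequal probabilities, the width of the transition in Theorem 2, and the exponent for treatments with more than two levels.

## 7. Supporting Information

### 7.1 Technical Details

**Proof of Lemma 1(a).** Fix $i$ and a history, and abbreviate the two kernels as $Q^0$ and $Q^1$. By Assumption 2,

$$
\tilde Q^a=\frac{e^\varepsilon Q^a-Q^{1-a}}{e^\varepsilon-1}
$$

is a probability kernel. Since $(1+\rho)/2=e^\varepsilon/(1+e^\varepsilon)$,

$$
Q^a=\tfrac{1+\rho}2\tilde Q^a+\tfrac{1-\rho}2\tilde Q^{1-a}.
$$

In the fair-coin trial, $B_i$ is a fair sign independent of the past and of $V$. We can therefore generate a cluster as follows. Draw $B$, $N$, $V$ and $X_0$ independently, and put $Z_i=B_iN_i$. Draw $X_i$ from $\tilde Q^{d_i}$ if $Z_i=1$, and from $\tilde Q^{1-d_i}$ otherwise.

Given $(B,N)$, the law of $\bar X_n$ depends only on $Z$. Let $g(Z)$ be the resulting conditional mean of $2Y-1$. Averaging over $N$ gives the first identity. Running $\pi$ is the same construction with $B=\mathbf 1$, which gives the second. ∎

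**Proof of Lemma 1(b).** Let $X_0$ consist of independent fair signs $b_1,\dots,b_n$ and an independent uniform variable $U$, all unrecorded. The $b_i$ are cluster random effects that set the direction of each proximal effect. Define $X_i=O_i=R_i$ by

$$
2R_i-1=b_i(2A_i-1)N_i .
$$

Given the past and $A_i$, each value of $R_i$ has probability $(1\pm\rho)/2$. Hence Assumption 2 holds. Put

$$
Z_i=(2a_i-1)b_i(2R_i-1)=B^a_iN_i,\qquad Y=1\{2U-1\le g(Z)\}.
$$

The sign $b_i$ enters no earlier record. So $R_i$ is a fair coin independent of $(N,U)$ and of all earlier data. It follows that the data recorded before $Y$ are independent of $(N,U)$, and the claim follows. ∎

The system $P_{a,0}$ does not depend on $a$, and we call it $P_0$. We use the same symbols for the laws of the trial data.

**Lemma 3.** *Let $|g|\le1$, $f=T_\rho g$, $f(\mathbf 1)\ge0$ and $0<\eta<1$. Put*

$$
\bar\delta=\frac{\eta\sqrt M\,\|f\|_2}{2\sqrt{1-\eta^2}}.
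$$

*For every design there are numbers $\delta_a$, with average over schedules at most $\bar\delta$, such that $\mathrm{TV}(P_0,P_{a,\pm\eta g})\le\delta_a$. In the fair-coin trial, $\delta_a\le\bar\delta$ for every $a$. Moreover,*

$$
\mathcal R\ge\tfrac12\eta f(\mathbf 1)(1-2\bar\delta).
\tag{4}
$$

**Proof.** Index clusters by $m$. The design factors cancel in the likelihood ratio, so by Lemma 1(b),

$$
\frac{dP_{a,\pm\eta g}}{dP_0}=\prod_{m=1}^M\{1\pm\eta(2Y_m-1)f(B^a_m)\}.
$$

Under $P_0$, each $Y_m$ is a fair coin independent of $B^a_m$. Both signs therefore give the same Kullback–Leibler divergence,

$$
\mathrm{KL}_a=\mathrm{KL}(P_0\,\|\,P_{a,\pm\eta g})=-\frac12\sum_m\mathbb E_0\log\{1-\eta^2f(B^a_m)^2\}\le\frac{\eta^2}{2(1-\eta^2)}\sum_m\mathbb E_0f(B^a_m)^2 .
$$

For any fixed treatments, $B^a_m$ is uniform when $a$ is uniform. So the last sum has average $M\|f\|_2^2$ over $a$. In the fair-coin trial it has this value for every $a$. Take $\delta_a=(\mathrm{KL}_a/2)^{1/2}$, and apply the inequalities of Pinsker and Jensen.

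Now choose $a$ with $\delta_a\le\bar\delta$. The systems $P_{a,\pm\eta g}$ are within $2\bar\delta$ in total variation, and their values of $\theta(a)$ differ by $\eta f(\mathbf 1)$. The two risks of any estimator therefore sum to at least $\eta f(\mathbf 1)(1-2\bar\delta)$. ∎

### 7.2 Proof of Theorem 1

The upper bound follows from (2). For the lower bound, write the objective in (3) as

$$
\max\big\{\langle g,L\rangle+\langle f-T_\rho g,w\rangle:\ |g|\le1,\ \|f\|_2\le M^{-1/2}\big\}.
$$

The expression is affine in $w$ and in $(g,f)$, and the constraint set is compact and convex. The minimax theorem allows us to minimize over $w$ first, which gives $-\infty$ unless $f=T_\rho g$. Hence

$$
\omega=\max\big\{\langle g,L\rangle:\ |g|\le1,\ \|T_\rho g\|_2\le M^{-1/2}\big\}.
\tag{5}
$$

Apply (4) to a maximizer, with $\eta=1/2$. This gives $\mathcal R\ge(\omega/4)(1-3^{-1/2})\ge\omega/10$. ∎

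### 7.3 Proof of Lemma 2

Throughout this section $\rho$ is fixed, and constants $C$ do not depend on $n$.

Let $\mathcal S=\{-n,-n+2,\dots,n\}$, and give $\mathbb R^{\mathcal S}$ the Euclidean norm $|\cdot|_2$. For a symmetric function $w$ and uniform $Z$, define

$$
(Hw)(s)=\mathbb E\Big[T_\rho w(Z)\,1\Big\{\sum_iZ_i=s\Big\}\Big].
$$

The map $H$ is invertible. Let $\ell(s)=\mathbb P(\sum_iN_i=s)$, and identify $g\in\mathbb R^{\mathcal S}$ with the function $g(\sum_iz_i)$. Then

$$
\|T_\rho w-L\|_1=\sum_s|Hw(s)-\ell(s)|,\qquad H^*g=T_\rho g .
\tag{6}
$$

We will find the singular vectors of $H$ that carry functions concentrated near $s=\rho n$, and compute their singular values.

#### 7.3.1 Two tridiagonal matrices

Put $q_s=(1-\rho^4)(n-s)(n+s+2)/4$, so that $q_n=q_{-n-2}=0$. Define a symmetric matrix $D$ on $\mathbb R^{\mathcal S}$ by

$$
(Dh)(s)=s^2h(s)+q_s\{h(s)-h(s+2)\}+q_{s-2}\{h(s)-h(s-2)\}.
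\tag{7}
$$

The functions $\hat e_j=\binom nj^{-1/2}e_j$, $0\le j\le n$, are an orthonormal basis of the symmetric functions. Define a symmetric matrix $J$ in this basis by

$$
J\hat e_j=\nu_{j-2}\hat e_{j-2}+\mu_j\hat e_j+\nu_j\hat e_{j+2},
$$

where

$$
\mu_j=n(n+2)-(n-j)(n-j+1)-\rho^4j(j+1),\qquad
\nu_j=\rho^2\sqrt{(j+1)(j+2)(n-j)(n-j-1)} .
$$

**Lemma 4.** $DH=HJ$.

**Proof.** Identify $h\in\mathbb R^{\mathcal S}$ with $\psi(\varphi)=\sum_sh(s)e^{\mathrm is\varphi}$. Put $r(\varphi)=1-(1-\rho^4)\sin^2\varphi$. Substituting $\sin^2\varphi=(2-e^{2\mathrm i\varphi}-e^{-2\mathrm i\varphi})/4$ shows that $D$ acts as

$$
\mathcal D\psi=-(r\psi')'+(1-\rho^4)n(n+2)\sin^2\varphi\ \psi .
\tag{8}
$$

Let $m_j=\cos^{n-j}\varphi\,\sin^j\varphi$. By independence of the $Z_i$,

$$
H\hat e_j\quad\text{corresponds to}\quad(\mathrm i\rho)^j\tbinom nj^{1/2}m_j .
\tag{9}
$$

Write $\mathcal D=\mathcal D_0+\rho^4\{\mathcal D_1-n(n+2)\}$. Here $\mathcal D_0\psi=-(\cos^2\varphi\,\psi')'+n(n+2)\sin^2\varphi\,\psi$, and $\mathcal D_1$ is the same operator with sine and cosine exchanged. With $\tilde m_j=\cos^{n+2-j}\varphi\,\sin^j\varphi$, differentiation gives

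$$
(\cos^2\varphi\,m_j')'=j(j-1)\tilde m_{j-2}-\{n+2j(n+1)-2j^2\}\tilde m_j+(n-j)(n-j+1)\tilde m_{j+2}.
$$

Since $m_j=\tilde m_j+\tilde m_{j+2}$, it follows that

$$
\mathcal D_0m_j=-j(j-1)m_{j-2}+\{n(n+2)-(n-j)(n-j+1)\}m_j .
$$

Replacing $\varphi$ by $\pi/2-\varphi$ and $j$ by $n-j$ gives the formula for $\mathcal D_1$. Together they yield

$$
\mathcal Dm_j=-j(j-1)m_{j-2}+\mu_jm_j-\rho^4(n-j)(n-j-1)m_{j+2}.
$$

Rescaling as in (9) turns the two off-diagonal coefficients into $\nu_{j-2}$ and $\nu_j$. ∎

The matrix $J$ splits into an even and an odd block. Each block is tridiagonal with positive off-diagonal entries, so it has simple eigenvalues. Take an orthonormal eigenbasis of $J$ whose members $u$ each lie in one block.

By Lemma 4, $Hu$ is an eigenvector of $D$ with the same eigenvalue. It is even or odd in $s$ according to the block. Two such vectors differ in eigenvalue or in parity, so they are orthogonal. The vectors $u$ and $Hu/|Hu|_2$ therefore form a singular value decomposition of $H$, with singular values $\sigma(u)=|Hu|_2$.

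#### 7.3.2 The singular values

**Lemma 5.** *For any sequence of these eigenvectors with eigenvalues $n^2\lambda_n$ and $\lambda_n\to\rho^2$,*

$$
\sigma(u)=\exp\{-n\Gamma(\rho)/2+o(n)\}.
$$

**Proof.** Write $u=\sum_ju_j\hat e_j$, and let $j_0\in\{0,1\}$ be the first index of its block. All indices $j$ below have the parity of $j_0$.

*Step 1: $\sigma(u)$ and $|u_{j_0}|$ agree up to powers of $n$.* Let $\psi$ correspond to $Hu$, divided by $\mathrm i^{j_0}$ so that it is real. By (9), $|\psi(0)|=|u_0|$ and $|\psi'(0)|=\rho\sqrt n\,|u_1|$. By Cauchy–Schwarz, both are at most $n\sqrt{n+1}\,\sigma(u)$.

For the reverse bound we use the classical Sonin–Pólya argument. By (8),

$$
(r\psi')'+\Omega\psi=0,\qquad \Omega(\varphi)=n^2\lambda_n-(1-\rho^4)n(n+2)\sin^2\varphi .
$$

On $[0,\pi/2]$, both $r$ and $\Omega$ decrease, and $r\ge\rho^4$. Let $[0,\varphi_*]$ be the part of this interval where $\Omega\ge0$. There, the function $(r\psi')^2+r\Omega\psi^2$ has derivative $(r\Omega)'\psi^2\le0$. Its value at zero is at most $Cn^2u_{j_0}^2$. Hence $|\psi'|$ and $|\psi|$ are at most $Cn|u_{j_0}|$ on $[0,\varphi_*]$.

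On $(\varphi_*,\pi/2]$ we have $(r\psi\psi')'=r\psi'^2-\Omega\psi^2\ge0$. The function $\psi^2$ is even and $\pi$-periodic, so $\psi\psi'$ vanishes at $\pi/2$. Thus $\psi\psi'\le0$ on this interval, and $|\psi|$ does not increase there. By Parseval's identity, $\sigma(u)\le\max|\psi|\le Cn|u_{j_0}|$.

It remains to show that $-n^{-1}\log|u_{j_0}|\to\Gamma(\rho)/2$. The argument is a ratio asymptotic for a slowly varying recurrence, in the spirit of Kuijlaars and Van Assche (1999).

*Step 2: the recurrence.* We have

$$
\nu_ju_{j+2}=(n^2\lambda_n-\mu_j)u_j-\nu_{j-2}u_{j-2},\qquad \nu_{j_0-2}=0 .
\tag{10}
$$

In particular, $u_{j_0}\ne0$. Uniformly in $j$, both $n^{-2}\mu_j-\mu(j/n)$ and $n^{-2}\nu_j-\nu(j/n)$ tend to zero, where

$$
\mu(x)=2x-(1+\rho^4)x^2,\qquad \nu(x)=\rho^2x(1-x).
$$

These functions satisfy

$$
\mu(x)\pm2\nu(x)=1-\{1-(1\pm\rho^2)x\}^2 .
\tag{11}
$$

Consequently $\rho^2-\mu>2\nu$ on $[0,x_0)$. Also, the set

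$$
I=\{x\in[0,1]:|\rho^2-\mu(x)|\le2\nu(x)\}
$$

is given by $|1-(1+\rho^2)x|\le\sqrt{1-\rho^2}\le1-(1-\rho^2)x$. It is therefore an interval with left endpoint $x_0$.

On $(0,1)$, put $y=(\rho^2-\mu)/(2\nu)$ and $\tau=\exp\{\operatorname{arccosh}\max(1,|y|)\}$. Then $\tau=1$ on $I\cap(0,1)$, and $\int_0^{x_0}\log\tau=\Gamma(\rho)$. Fix a small $\kappa>0$.

*Step 3: the solution grows at least this fast.* For large $n$ and all $j\le(x_0-\kappa)n$, we have $n^2\lambda_n-\mu_j\ge\nu_j+\nu_{j-2}$. Induction in (10) shows that $t_j=u_{j+2}/u_j\ge1$ on this range.

For $\kappa\le j/n\le x_0-\kappa$, the $t_j$ are bounded, and uniformly

$$
t_j=2y(j/n)-1/t_{j-2}+o(1).
$$

On the same interval, $\tau=2y-1/\tau$ and $\tau\ge1+c$ for some $c>0$. Subtracting, and using the continuity of $\tau$,

$$
|t_j-\tau(j/n)|\le(1+c)^{-1}\,\big|t_{j-2}-\tau\{(j-2)/n\}\big|+o(1).
$$

These errors therefore sum to $o(n)$. Since every $|u_j|\le1$ and the index advances by two,

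$$
-\log|u_{j_0}|\ge\sum_{j\le(x_0-\kappa)n}\log t_j\ge\frac n2\int_\kappa^{x_0-\kappa}\log\tau-o(n).
$$

Letting $\kappa\to0$ gives $\liminf\{-n^{-1}\log|u_{j_0}|\}\ge\Gamma(\rho)/2$.

*Step 4: it grows no faster.* Let $j_*$ maximize $|u_j|$, so that $|u_{j_*}|\ge(n+1)^{-1/2}$. At $j_*$, equation (10) gives $|n^2\lambda_n-\mu_{j_*}|\le\nu_{j_*}+\nu_{j_*-2}$. Every limit point of $j_*/n$ therefore lies in $I$.

For $j\le n-2$, write (10) as $(u_{j+2},u_j)^\top=\mathsf A_j(u_j,u_{j-2})^\top$, with $u_{j_0-2}=0$. Since $\nu_j\ge\rho^2(j+1)(n-j-1)$,

$$
\|\mathsf A_j\|\le\frac{Cn^2}{(j+1)(n-j-1)} .
$$

The indices with $j/n\notin[\kappa,1-\kappa]$ thus contribute at most $Cn\kappa\log(1/\kappa)+o(n)$ to the logarithm of the norm of the product. For the other indices, uniformly,

$$
\mathsf A_j=\mathsf A(j/n)+o(1),\qquad \mathsf A(x)=\begin{pmatrix}2y(x)&-1\\1&0\end{pmatrix}.
$$

Up to sign, each nonzero entry of $\mathsf A(x)^k$ is a Chebyshev polynomial $\sum_{i=0}^{l}z^{l-2i}$, with $l\le k$ and $z+z^{-1}=2y(x)$. Hence $\|\mathsf A(x)^k\|\le2(k+1)\tau(x)^k$.

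For fixed $k$ and large $n$, a product of $k$ consecutive matrices in this range, starting at $j$, therefore has norm at most $(2k+3)\tau(j/n)^k$. Split the product up to $j_*$ into such blocks, with one bounded remainder. Because $\tau=1$ on $I$, we obtain

$$
\log\frac{|u_{j_*}|}{|u_{j_0}|}\le n\Big\{\frac{\Gamma(\rho)}2+C\kappa\log\frac1\kappa+\frac{\log(2k+3)}{k}\Big\}+o(n).
$$

Let $n\to\infty$, then $k\to\infty$ and $\kappa\to0$. ∎

#### 7.3.3 Construction of $w_n$ and $g_n$

Let $\mathsf P$ project onto the eigenvectors of $n^{-2}D$ with eigenvalues within $n^{-1/8}$ of $\rho^2$. Lemma 5 applies to every sequence of these eigenvectors. Their singular values are therefore $\exp\{-n\Gamma(\rho)/2+o(n)\}$, uniformly.

Let $F$ be a fixed Lipschitz function with compact support, and put $h(s)=F\{(s-\rho n)/\sqrt n\}$. By (7), the vector $(n^{-2}D-\rho^2)h$ has $O(\sqrt n)$ nonzero entries, each of size $O(n^{-1/2})$. Its norm is $O(n^{-1/4})$, so

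$$
|h-\mathsf Ph|_2\le n^{1/8}\,|(n^{-2}D-\rho^2)h|_2=O(n^{-1/8}).
\tag{12}
$$

Fix $\eta>0$. For part (a), let $F$ be the $N(0,1-\rho^2)$ density multiplied by a sufficiently wide Lipschitz cutoff. The de Moivre–Laplace local limit theorem gives

$$
\sum_s|\ell(s)-2n^{-1/2}h(s)|\le\eta+o(1).
$$

Put $w=2n^{-1/2}H^{-1}\mathsf Ph$. By (6), (12) and Cauchy–Schwarz, $\|T_\rho w-L\|_1\le\eta+o(1)$. The singular value estimate gives $\|w\|_2\le\exp\{n\Gamma(\rho)/2+o(n)\}$.

For part (b), take $0\le F\le1$ with $F=1$ on $[-\eta^{-1/2},\eta^{-1/2}]$. Put

$$
g=\frac{\mathsf Ph}{\max\{1,\max_s|\mathsf Ph(s)|\}} .
$$

By (12), $\max_s|g(s)-h(s)|\to0$. Chebyshev's inequality for $\sum_iN_i$ then gives $T_\rho g(\mathbf 1)\ge1-\eta-o(1)$ and $T_\rho g(-\mathbf 1)\to0$. By (6),

$$
\|T_\rho g\|_2=\|H^*g\|_2\le\exp\{-n\Gamma(\rho)/2+o(n)\}.
$$

Finally, let $\eta$ tend to zero sufficiently slowly with $n$. This proves Lemma 2. ∎

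### 7.4 Proofs of Theorem 2, Theorem 3 and Proposition 1

Write $f_n=T_\rho g_n$.

**Proof of Theorem 2.** Part (a) follows from (2) with $w=w_n$, and from continuity of the logarithm.

In part (b), $M\|f_n\|_2^2\to0$. Inequality (4) gives $\liminf\mathcal R\ge\eta/2$ for every $\eta<1$, so $\mathcal R\to1/2$. Next, apply Lemma 3 with $\eta=1/2$, and choose $a$ with $\delta_a\le\bar\delta$. The systems $P_{a,\pm g_n/2}$ have total variation distance tending to zero. In them, $\theta(a)\to1/2\pm1/4$ and $\theta(1-a)\to1/2$.

For part (c), put $x=x_0t$ with $0<t<1$. As $\rho\to0$, we have $x_0=\tfrac12\rho^2\{1+O(\rho^2)\}$. By (11), uniformly in $t$,

$$
y(x)-1=\frac{(1+\rho^2)(x_0-x)\{1-(1+\rho^2)x+\sqrt{1-\rho^2}\}}{2\rho^2x(1-x)}=\{1+O(\rho^2)\}\frac{1-t}{\rho^2t}.
$$

Now use $\log(2y-1)\le\operatorname{arccosh}y\le\log(2y)$ and $\int_0^1\log\{(1-t)/t\}\,dt=0$. Dominated convergence gives the expansion.

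As $\rho\to1$, we have $x_0\to1/2$. The integrand in (1) tends to $\log\{(1-x)/x\}$ and is dominated by $\log(C/x)$. The limiting integral is $\log2$. ∎

**Proof of Theorem 3.** For (a), we use the standard median-of-means device. Let $k$ be the least odd integer with $k\ge8\log(n|\Pi_n|)$, so that $k=e^{o(n)}$. Split the clusters into $k$ groups of size $m=\lfloor M/k\rfloor$. Estimate each $\theta(\pi)$ by the median of the $k$ estimates $\hat\theta_{w_n}(\pi)$.

By (2), each group's estimate has error at most

$$
\gamma_n=\tfrac12\|T_\rho w_n-L\|_1+\|w_n\|_2/\sqrt m
$$

with probability at least $3/4$, and $\gamma_n\to0$. By Hoeffding's inequality, the median has larger error with probability at most $e^{-k/8}$. A union bound shows that the policy with the largest estimate has expected regret at most $2\gamma_n+1/n$.

For (b), use the systems $P_{a,\eta g_n}$ with $a$ uniform. Their responses are fair coins, so the law of the treatments chosen by a given policy $\pi$ does not depend on $a$. Its value is

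$$
\theta_a(\pi)=\tfrac12+\tfrac\eta2\,\mathbb E_\pi f_n(B^a).
$$

For each $\pi$, the average of $\theta_a(\pi)$ over $a$ is at most $(1+\|f_n\|_2)/2$. Under $P_0$, the law of $\hat\pi$ does not depend on $a$, so the same bound holds for the average of $\mathbb E_0\theta_a(\hat\pi)$. By Lemma 3, replacing $P_0$ by $P_{a,\eta g_n}$ changes this average by at most $\bar\delta\to0$. The schedule $a$ has value tending to $(1+\eta)/2$. Let $\eta\to1$. ∎

**Proof of Proposition 1.** Record nothing but the treatments and $Y$. Independently for each $i$, let the state equal $2A_i-1$ with probability $\delta$, and $0$ otherwise. All risk differences are at most $\delta$. Let $S$ be the set of indices with nonzero state. Let $Y$ be binary, with $2Y-1$ having conditional mean

$$
\pm\eta\,1\big\{\big||S|-\delta n\big|\le n^{2/3}\big\}\prod_{i\in S}B^a_i .
$$

Given the treatments, this mean becomes $\pm\eta f(B^a)$, where

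$$
f=\sum_{|k-\delta n|\le n^{2/3}}\mathbb P(|S|=k)\binom nk^{-1}e_k .
$$

We have $f(\mathbf 1)\to1$. By orthogonality and Stirling's formula,

$$
\|f\|_2^2\le\exp\big[n\{\delta\log\delta+(1-\delta)\log(1-\delta)\}+o(n)\big].
$$

The likelihood ratio has the form in Lemma 3, so (4) holds with this $f$. Let $n\to\infty$ and then $\eta\to1$. ∎

### 7.5 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4(a).** Let $\zeta_1,\dots,\zeta_n$ be martingale differences with conditional variances at most $s$. For any constants $c_k$,

$$
\mathbb E\Big\{\sum_kc_ke_k(\zeta)\Big\}^2\le\sum_kc_k^2\binom nks^k .
\tag{13}
$$

To prove this, split the sum as $\sum_kc_ke_k(\bar\zeta_{n-1})+\zeta_n\sum_kc_{k+1}e_k(\bar\zeta_{n-1})$. The two parts are orthogonal, so induction and Pascal's rule apply.

The $\xi_i$ are martingale differences with conditional variances at most $v$. Thus (13) gives the variance term.

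For the bias, let $\bar Q_i=\sum_ap_i(a\mid\bar O_{i-1})Q_i(\cdot\mid\bar X_{i-1},a)$. Let $r_i(\cdot\mid a)$ be the density of $Q_i(\cdot\mid\bar X_{i-1},a)$ with respect to $\bar Q_i$. Assumption 2 gives $|r_i-1|\le\chi$. Given $(V,X_0)$, the trial law is

$$
\prod_ip_i(A_i\mid\bar O_{i-1})\,r_i(X_i\mid A_i)\,\bar Q_i(dX_i).
$$

Each $A_i$ appears in only one factor. The treatments are therefore independent given $(V,\bar X_n)$, and

$$
\zeta_i:=\mathbb E(\xi_i\mid V,\bar X_n)=r_i(X_i\mid d_i)-1,\qquad \mathbb E\{e_k(\xi)\mid V,\bar X_n\}=e_k(\zeta).
$$

The $\zeta_i$ are martingale differences with conditional variances at most $\chi^2$. The product $\prod_i(1+\zeta_i)=\sum_ke_k(\zeta)$ is the density of $(V,\bar X_n)$ under $\pi$ with respect to the trial. Hence the bias is

$$
-\mathbb E\Big\{(Y-\tfrac12)\sum_{k>K}e_k(\zeta)\Big\}.
$$

Cauchy–Schwarz and (13) complete the proof. ∎

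**Proof of Theorem 4(b).** The upper bound follows from part (a), using $\binom nk\le n^k/k!$ and $e<4$.

For the lower bound, take $k\ge1$ disjoint blocks of $m=\lfloor n/k\rfloor$ coordinates, with sums $S_1,\dots,S_k$. Put $g^{(k)}=\prod_{l=1}^k\sin(S_l/\sqrt m)$, and let $g^{(0)}=1$. Each factor has mean zero under the uniform distribution, so $\|T_\rho g^{(k)}\|_2\le\rho^k$.

When the signs have mean $\rho$, each factor has mean

$$
\operatorname{Im}\{\cos(m^{-1/2})+\mathrm i\rho\sin(m^{-1/2})\}^m .
$$

This power has modulus at least $\{1-1/(2m)\}^m\ge1/2$. Its argument is $m\arctan\{\rho\tan(m^{-1/2})\}$, which lies between $(\pi/4)\rho\sqrt m$ and $\tan(1)\rho\sqrt m<\pi/2$. The mean is therefore at least $\rho\sqrt m/4$, and

$$
\langle g^{(k)},L\rangle\ge\{n\rho^2/(32k)\}^{k/2}.
$$

Both $g^{(K+1)}$ and $M^{-1/2}\rho^{-K}g^{(K)}$ are feasible in (5). Theorem 1 now gives the claim. ∎

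**Proof of Corollary 1.** If $n\varepsilon_n^2$ is bounded, so is $n\rho^2$. A large fixed $K$ makes the bias term in Theorem 4(a) uniformly small. Taking $M=n^{K+1}$ makes the variance term vanish.

Otherwise, $n\rho^2\to\infty$ along a subsequence. Decreasing $\varepsilon$ cannot increase the risk, so we may also assume $\rho\le n^{-1/4}$. Fix $k>2C$, and take $g=\prod_{l=1}^k\operatorname{sign}(S_l)$ with the blocks above. Chebyshev's inequality gives $T_\rho g(\mathbf 1)\to1$, while

$$
M\|T_\rho g\|_2^2\le n^C\rho^{2k}\to0 .
$$

Apply (4) and let $\eta\to1$. ∎
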